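\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\hi}{\mathrm{top}}
\newcommand{\lo}{\mathrm{bot}}

\title{Prediction Before Estimation Forces Memorization:\\ Trade-offs for Arbitrary Priors}
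\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much an accurate model must memorize about its training data is understood only for specially chosen distributions. For cluster classification, \citet{FKL} showed that $\Theta(d/n)$ bits are necessary and sufficient with $n$ examples in dimension $d$, when the cluster center has independent Gaussian coordinates. We prove lower bounds for arbitrary distributions of the center. The first says that predicting before one can estimate forces memorization. Roughly, if $N$ examples do not suffice to estimate any function of the center, then classifying from $n\ll N$ examples requires memorizing $\widetilde\Omega(N^2/n)$ bits, which is optimal up to logarithmic factors. The second assumes only finite variance, loses no logarithms, and depends only on the spectrum of the posterior covariance. We use it to determine the trade-off for log-concave priors with general covariance: when data is scarce, the necessary memorization is the number of principal components needed to classify. In particular, the $d/n$ law holds for every isotropic log-concave prior, although the strong data processing inequalities behind the earlier bounds can fail for such priors.
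\end{abstract}

\section{Introduction}

Trained models retain details of individual training examples, and these details can sometimes be extracted \citep{Carlini}. \citet{Brown} showed that this is not always the fault of the training algorithm. They measured memorization by the mutual information between the model and the sample, conditioned on the data distribution, and found tasks on which it is large for every accurate learner.

\citet{FKL} asked how this quantity falls as the sample grows. In their setting a cluster is drawn from a prior, and the learner must use $n$ examples to tell fresh points of this cluster from points of other clusters. For Gaussian clusters whose centers are isotropic Gaussian vectors, at the scale where one example suffices, they proved that the answer is $\Theta(d/n)$. They also treated two Boolean problems. The proofs combine two strong data processing inequalities (SDPIs), one between the sample and the cluster parameter and one between the sample and the test point. \citet{FLT} recently extended the method to estimation problems, again with Gaussian priors.

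A stated aim of this line of work is to reach natural distributions over $\R^d$, and the choice of prior is the main obstacle. The learner knows the prior and may exploit any structure in it. If the centers come from a short catalog, it can name the right entry and memorize almost nothing. Real cluster centers have dependent coordinates and a decaying spectrum, and the known bounds do not say whether such structure removes the need to memorize. Nor do they identify the property of a distribution that makes memorization necessary.

The difficulty is not just that SDPI coefficients are hard to compute without independence. The inequalities can be false. Suppose the center has independent Laplace coordinates, and consider the event that a coordinate of the sample mean exceeds $x$. As $x\to\infty$, this event forces deviations of the center and of the test point whose log-probabilities are asymptotic to its own. Both SDPI coefficients therefore equal $1$.

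\subsection{Our Contribution}

We develop lower bounds that need no SDPI for the prior. The center $\theta\in\R^d$ has an arbitrary distribution $\Psi$ with finite variance, and examples are drawn from $\Ncal(\theta,I)$. We write $W$ for the model, $S$ for its $n$ training examples, and $\mem_n(\Psi)$ for the least value of $I(W;S\mid\theta)$ among learners with error at most $1/3$.

\paragraph{Fresh data can replace the parameter (Lemma~\ref{lem:fresh}):}
For every prior and every learner, and for a fresh sample $S'$ of size $t>n$,
\[
I(W;\theta\mid S')\le \frac{n}{t-n}\,I(W;S\mid\theta).
\]
So whatever a non-memorizing model knows about the cluster can be recovered from a moderately larger sample. Our lower bounds show that the knowledge needed for classification cannot be recovered that soon.

\paragraph{Prediction before estimation forces memorization (Theorem~\ref{thm:opaque}):}
Suppose that $N$ examples never remove more than half the variance of any function of $\theta$, and that this stays true after conditioning on one noisy example. Then, for $n$ smaller than $N$ by a logarithmic factor,
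\[
\mem_n(\Psi)=\widetilde\Omega\left(N^2/n\right).
\]
The dimension does not appear, and the hidden factors are logarithmic in the total variance of $\theta$. In the Gaussian problem of \citet{FKL} we have $N\asymp\sqrt d$. Thus the numerator of their $d/n$ law is the square of the sample size at which estimation begins. The hypothesis is a contraction of variance, which is the weakest form of strong data processing.

\paragraph{A bound for every prior (Theorem~\ref{thm:cov}):}
Let $\Gamma_s$ be the posterior covariance of $\theta$ after $s$ examples. For every prior and every $0<a\le1/(4n)$,
\[
\mem_n(\Psi)\ge\frac{1}{na^2}\left(c-\int_0^{3n}\E\tr(\Gamma_s-aI)_+^2\,ds\right).
\]
The leading term is the bound for a Gaussian prior of variance $a$. The correction charges only for eigenvalues above $a$, and only in expectation. It therefore tolerates rare samples and a few exceptional directions, either of which can destroy an SDPI.

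\paragraph{Applications: log-concave priors and finite catalogs (Theorems~\ref{thm:logconcave} and~\ref{thm:catalog}):}
Let $\Psi$ be any log-concave prior with covariance eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and let $k_n(u)$ be the least $k$ with $n\sum_{i\le k}\sigma_i^2\ge u$. When $n\sigma_1\le c/\log^2d$, we prove
\[
k_n(c)\le\mem_n(\Psi)\le k_n(C)
\]
for absolute constants $c,C$. So a learner must memorize about one bit for each principal component that it needs, and no nonlinear use of the prior does better. A version of the formula holds for all $n$, up to logarithmic factors. We also treat a random catalog of centers known to the learner. There memorization follows the $d/n$ law until the center becomes decodable, and then nearly vanishes.

\paragraph{Other shapes and mixtures (Section~\ref{sec:mixtures}):}
The lower bounds persist when the examples pass through an arbitrary randomized map, which covers Boolean product clusters with arbitrary priors. The covariance bound also adds up over a mixture of clusters, even when the centers are dependent.

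\subsection{From cluster classification to generative models}

Both criteria can be read in terms of familiar objects. The matrix $s\Gamma_s$ is the Jacobian of the optimal denoiser for $\Psi$ at noise variance $1/s$, which is the map that a diffusion model of the centers would learn. Theorem~\ref{thm:cov} says that memorization is unavoidable while this Jacobian is typically small. The proof of Theorem~\ref{thm:opaque} uses self-training: generate $N$ examples from the current center, draw a new center from the posterior, and repeat. It shows that if self-training quickly forgets the original center, then accurate classifiers must memorize.

\subsection{Related Work}

The definitions and the cluster problem are from \citet{Brown} and \citet{FKL}. \citet{Livni} and \citet{FLT} give lower bounds for optimization and estimation. All of these works use specific priors built from independent coordinates. \citet{CB} consider general priors for a different notion of memorization, based on training error in linear models. Our upper bounds adapt the noise-addition learner in \citet{FKL}, which is attributed there to Lattimore. In Appendix~\ref{app:lclower} we combine a log-Sobolev inequality with a bound on the score, as \citet{FLT} do for Gaussian priors.

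\citet{KO} relate SDPIs for Gaussian channels to Poincar\'e and log-Sobolev constants. The process $\Gamma_s$ is the covariance process of stochastic localization \citep{Eldan}. \citet{CE} derive entropy contraction from covariance bounds that hold for all tilts of a measure. Bounds along typical trajectories were used for other purposes by \citet{EL} and \citet{HMRW}. Our log-concave application relies on the estimates of \citet{KL} and \citet{Klartag}.

The inequality inside Lemma~\ref{lem:fresh} combines the transport inequality of \citet{Talagrand} with a standard smoothing estimate of log-Harnack type \citep{BGL}. Writing the displacement of a reversible chain through forward and backward noise is an idea of \citet{LZ} and \citet{NPSS}. The self-training chain is the iterated learning model of \citet{GK}. We are not aware of earlier uses of these tools for memorization.

\section{Formal Problem Setting}

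\paragraph{Notation.}
Logarithms are natural, and information is in nats. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_2=(\E|Z|^2)^{1/2}$. The positive part of a symmetric matrix $A$ is $A_+$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Models take values in a standard Borel space.

\paragraph{Formal setting.}
A center $\theta\sim\Psi$ is drawn, where $\Psi$ has finite covariance $\Sigma$. A randomized learner $\Acal$ receives $S\sim\Ncal(\theta,I)^n$ and outputs a classifier $W$. With probability $1/2$ each, $W$ is tested on a fresh positive example $X\sim\Ncal(\theta,I)$ or on a negative example drawn from an independent cluster. We define
\[
\mem_n(\Acal,\Psi)=I(W;S\mid\theta),
\]
and let $\mem_n(\Psi,\alpha)$ be its infimum over learners with expected error at most $\alpha$. We omit $\alpha$ when it equals $1/3$. After rescaling, the Gaussian problem of \citet{FKL} is the case $\Psi=\Ncal(0,\lambda^2I)$ with $\lambda^2\asymp d^{-1/2}$.

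By Pinsker's inequality, error at most $\alpha<1/2$ implies
\begin{equation}\label{eq:pinsker}
I(W;X)\ge2\gamma^2,\qquad\gamma:=1-2\alpha.
\end{equation}
Our lower bounds use accuracy only through this inequality.

The residuals of $S$ around its mean $\bar S$ are independent of $(\theta,\bar S)$. Treating them as internal randomness cannot increase memorization. We therefore assume that the learner sees only $\bar S\sim\Ncal(\theta,I/n)$, which also makes sense for real $n\ge1$.

\paragraph{Fresh data.}
Let $Y_t=t\theta+B_t$, where $B$ is an independent Brownian motion. The vector $Y_t$ is sufficient for the path up to time $t$ and represents $t$ fresh examples. We take $X=Y_1$, and put
\[
\mu_t=\E[\theta\mid Y_t],\qquad\Gamma_t=\Cov(\theta\mid Y_t).
\]
For a random variable $V$ that is independent of $Y$ given $\theta$, put
\[
\Delta_t^V=\E[\theta\mid V,Y_t]-\mu_t,\qquad\delta_V(t)=\|\Delta^V_t\|_2.
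\]

\begin{fact}[\citealp{Duncan,LS}]\label{fact:filter}
The process $\widetilde B_t=Y_t-\int_0^t\mu_s\,ds$ is a Brownian motion in the filtration of $Y$, and $d\mu_t=\Gamma_t\,d\widetilde B_t$. The process $\widetilde B_t-\int_0^t\Delta^V_s\,ds$ is a Brownian motion in the filtration $\Gcal_t=\sigma(V,Y_{\le t})$. Moreover,
\[
I(V;Y_t)=\frac12\int_0^t\delta_V(s)^2\,ds\le\frac t2\tr\Sigma .
\]
\end{fact}

The last identity is Duncan's formula applied to both terms of $I(\theta;Y_t)-I(\theta;Y_t\mid V)$. The next fact follows from the Donsker--Varadhan formula by optimizing over $v$.

\begin{fact}\label{fact:shift}
If $\E e^{\inner{v,Z}}\le e^{b|v|^2/2}$ for all $v$, then $\|\E[Z\mid V]\|_2^2\le2b\,I(V;Z)$ for every $V$.
\end{fact}

\section{General Framework: Memorization for Arbitrary Priors}

\subsection{Fresh Data Can Replace the Parameter}

Let $Q_x$ be the law of the model when $\bar S=x$. For $v\ge0$, let $Q^v_x$ be the average of $Q_{x'}$ over $x'\sim\Ncal(x,vI)$. The law of $W$ given $\theta$ is then $Q^{1/n}_\theta$.

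\begin{lemma}\label{lem:fresh}
For every prior, every learner and every $t>n$,
\[
I(W;\theta\mid Y_t)\le\E\,\KL\big(Q^{1/n}_\theta\,\big\|\,Q^{1/n-1/t}_{Y_t/t}\big)\le\frac{n}{t-n}\,I(W;S\mid\theta).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\law(W\mid Y_t)$ minimizes the expected divergence among all laws that depend only on $Y_t$.

For the second, fix $\theta$ and let $\rho^2=n/t$. Let $Z,G'$ be independent standard Gaussian vectors, and set $G=\rho Z+\sqrt{1-\rho^2}\,G'$. Draw $W'\sim Q_{\theta+Z/\sqrt n}$. Then $W'$ has law $Q_\theta^{1/n}$, and its law given $G$ is $Q^{1/n-1/t}_{\theta+G/\sqrt t}$. The expected divergence for this $\theta$ is therefore
\[
\KL\big(\law(G)\otimes\law(W')\,\big\|\,\law(G,W')\big)=\E_{W'}\KL\big(\Ncal(0,I)\,\big\|\,\law(G\mid W')\big).
\]
The two laws on the right are the images of $\Ncal(0,I)$ and $\nu=\law(Z\mid W')$ under the channel $z\mapsto\Ncal(\rho z,(1-\rho^2)I)$. Couple these two inputs optimally and use joint convexity of the divergence. This bounds the divergence by
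\[
\frac{\rho^2}{2(1-\rho^2)}\,\mathsf W_2^2\big(\Ncal(0,I),\nu\big)\le\frac{\rho^2}{1-\rho^2}\,\KL\big(\nu\,\|\,\Ncal(0,I)\big),
\]
where $\mathsf W_2$ is the quadratic Wasserstein distance and the last step is the inequality of \citet{Talagrand}. Now average over $W'$ and $\theta$.
\end{proof}

The same coupling limits how slowly memorization can decay. \citet{FKL} ask for problems with a slower decay than theirs. No choice of prior produces one.

\begin{proposition}\label{prop:decay}
For every $\Psi$ and $\alpha$, the function $n\mapsto n\cdot\mem_n(\Psi,\alpha)$ is nonincreasing.
\end{proposition}

\begin{proof}
Given $t>n$ examples, add $\Ncal(0,(1/n-1/t)I)$ noise to their mean and run the $n$-example learner. The error is unchanged. For fixed $\theta$, the Gaussian SDPI \citep[Chapter 33]{PW} gives $I(W';G)\le\rho^2I(W';Z)$ in the notation above.
\end{proof}

\subsection{Prediction Before Estimation Forces Memorization}

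\begin{definition}
A prior is \emph{$(N,\eta)$-opaque at level $s$} if every square-integrable $\varphi=\varphi(\theta,Y_s)$ satisfies
\[
\E\Var(\varphi\mid Y_s,S')\ge\eta\,\E\Var(\varphi\mid Y_s),
\]
where $S'$ consists of $N$ further examples from the cluster.
\end{definition}

At level $0$, this says that the squared maximal correlation between $\theta$ and $N$ examples is at most $1-\eta$. At level $s\le1$ it says the same after one noisy example is revealed. That example plays the part of the test point.

\begin{theorem}\label{thm:opaque}
Let $\alpha<1/2$, $\gamma=1-2\alpha$, $\eta\in(0,1)$ and $k=\big\lceil\frac1{2\eta}\log(2+\tr\Sigma/\gamma^2)\big\rceil$. Suppose that one of the following holds:
\begin{enumerate}
\item $\Psi$ is $(N,\eta)$-opaque at every level $s\in[0,1]$;
\item $\Psi$ is $(N,\eta)$-opaque at level $0$, and $\tr\Sigma\le\gamma^2N/(2k)$.
\end{enumerate}
Then for every $n\le N/(4k)$,
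\[
\mem_n(\Psi,\alpha)\ge\frac{\gamma^2N^2}{80\,k^2\,n}-2.
\]
\end{theorem}

For constant $\alpha$ and $\eta$, the bound is optimal up to the factor $k^2$. Indeed, the prior $\Ncal(0,I/N)$ in dimension $CN^2$ is $(N,1/2)$-opaque at all levels and has $\mem_n=O(N^2/n)$. The range of $n$ is also optimal up to logarithms. The uniform prior on $\{\pm N^{-1/2}\}^{CN^2}$ is $(N,c)$-opaque at all levels, and $O(N\log N)$ examples identify its center.

The proof uses the following lemma, proved in Appendix~\ref{app:bridge}. It concerns two centers that produce the same noisy observation. A model trained on the first center knows little about the noise of the second unless it memorizes.

\begin{lemma}\label{lem:bridge}
Let $\theta,F,\theta',F'$ be square-integrable random vectors with $\theta+F=\theta'+F'$. Suppose that $F\sim\Ncal(0,vI)$ is independent of $\theta$, and that $F'\sim\Ncal(0,vI)$ is independent of $\theta'$. Let $W$ be trained on $S\sim\Ncal(\theta,I)^n$, independently of $(F,\theta',F')$ given $\theta$. If $nv\le1/4$, then
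\[
I(F';W,\theta')\le20\,nv\,\big(I(W;S\mid\theta)+2\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opaque}]
Let $M=I(W;S\mid\theta)$ and $v=k/N$, and fix $s\in[0,1]$. Assume the first condition, and work conditionally on $Y_s$.

Start from $\theta^0=\theta$. For $j=1,\dots,k$, draw $O^j\sim\Ncal(\theta^{j-1},I/N)$, and then draw $\theta^j$ from the posterior given $Y_s$ and the observation $O^j$. This chain is run independently of $W$ given $(\theta,Y_s)$. Put
\[
F=\sum_{j=1}^k(O^j-\theta^{j-1}),\qquad F'=\sum_{j=1}^k(O^j-\theta^j),\qquad\text{so that}\quad\theta+F=\theta^k+F'.
\]
The vector $F$ is $\Ncal(0,vI)$ and independent of $(\theta,W)$. The sequence $(\theta^0,O^1,\dots,O^k,\theta^k)$ has the same law as its reversal, so $F'$ is $\Ncal(0,vI)$ and independent of $\theta^k$. Taking conditional expectations gives
\begin{equation}\label{eq:twoterms}
\Delta_s^W=\E[\theta^k-\mu_s\mid W,Y_s]+\E[F'\mid W,Y_s].
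\end{equation}

The transition operator $T$ of the chain is self-adjoint and positive semidefinite on $L^2(\theta,Y_s)$. It preserves the subspace where $\E[\varphi\mid Y_s]=0$, and on this subspace opacity gives
\[
\inner{\varphi,T\varphi}=\|\E[\varphi\mid Y_s,O^1]\|_2^2\le(1-\eta)\|\varphi\|_2^2.
\]
Apply this to the coordinates of $\theta-\mu_s$. The first term of \eqref{eq:twoterms} is a conditional expectation of $T^k(\theta-\mu_s)$, so its squared norm is at most $(1-\eta)^{2k}\tr\Sigma\le\gamma^2$.

For the second term, apply Fact~\ref{fact:shift} and Lemma~\ref{lem:bridge} for each value of $Y_s$, and average. Its squared norm is at most $40nv^2(M+2)$. By \eqref{eq:pinsker} and Fact~\ref{fact:filter},
\begin{equation}\label{eq:opaqueend}
2\gamma^2\le I(W;X)=\frac12\int_0^1\delta_W(s)^2ds\le\gamma^2+40nv^2(M+2),
\end{equation}
which implies the claim.

Under the second condition, run the chain for the prior itself, independently of $(W,Y_s)$ given $\theta$. We have $\delta_W(s)\le\|\E[\theta\mid W,Y_s]-\E\theta\|_2$. This last vector splits as in \eqref{eq:twoterms}, with $\E\theta$ in place of $\mu_s$, and the first term is bounded as before. For the second,
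\[
I(F';W,Y_s)\le I(F';W)+I(\theta;Y_s)\le20nv(M+2)+\tfrac12\tr\Sigma.
\]
This adds $v\tr\Sigma\le\gamma^2/2$ to the right side of \eqref{eq:opaqueend}, and the claim follows again.
\end{proof}

\subsection{A Bound from the Posterior Covariance}

Opacity concerns all functions of $\theta$. The next bound concerns only linear ones. Define the \emph{excess} of the prior above level $a$ by
\[
\Ecal_a(t)=\int_0^t\E\tr(\Gamma_s-aI)_+^2\,ds.
\]
For the applications we allow the learner some \emph{advice}. This is a random variable $U$ that is independent of $(S,Y)$ given $\theta$.

\begin{theorem}\label{thm:cov}
Let $\Psi$ be any prior with finite variance, let $n\ge1$, and let $0<a\le1/(4n)$. Every model $W=\Acal(S,U)$ satisfies
\[
I(W,U;X)\le C\left(na^2\,I(W;S\mid\theta,U)+\Ecal_a(3n)+\frac{I(U;\theta\mid Y_n)}{n}\right).
\]
In particular, for every $\alpha<1/2$,
\[
\mem_n(\Psi,\alpha)\ge\frac{c\,(1-2\alpha)^2-\Ecal_a(3n)}{na^2}.
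\]
\end{theorem}

\begin{proof}
Write $V=(W,U)$, $\delta=\delta_V$, $\Ecal=\Ecal_a(3n)$, $M=I(W;S\mid\theta,U)$ and $R=I(U;\theta\mid Y_n)$. We may assume that these are finite. Let
\[
J=I(V;Y_{2n})=\frac12\int_0^{2n}\delta(s)^2ds<\infty.
\]
Split $\Gamma_u=\Gamma_u'+\Gamma_u''$ with $\Gamma_u''=(\Gamma_u-aI)_+$, so that $0\preceq\Gamma'_u\preceq aI$. For $s\le t\le3n$, the It\^o isometry gives
\begin{equation}\label{eq:split}
\Big\|\mu_t-\mu_s-\int_s^t\Gamma_u'\,d\widetilde B_u\Big\|_2\le\sqrt{\Ecal}.
\end{equation}

\emph{Step 1: information about one example implies information about many.}
For $s\le t$, the tower property gives
\[
\Delta_s^V=\E[\Delta_t^V\mid\Gcal_s]+\E[\mu_t-\mu_s\mid\Gcal_s].
\]
By Fact~\ref{fact:filter}, $\widetilde B$ has drift $\Delta^V$ in the filtration $\Gcal$. Hence $\E[\int_s^t\Gamma'_u\,d\widetilde B_u\mid\Gcal_s]=\E[\int_s^t\Gamma'_u\Delta_u^V\,du\mid\Gcal_s]$. Together with \eqref{eq:split}, this yields
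\[
\delta(s)\le\delta(t)+\sqrt{\Ecal}+a\int_s^t\delta(u)\,du.
\]
Take $s\le1$ and average over $t\in[n,2n]$. Since $\int_0^{2n}\delta\le2\sqrt{nJ}$ and $a\le1/n$, we get $\delta(s)\le\sqrt\Ecal+4\sqrt{J/n}$. Therefore
\begin{equation}\label{eq:step1}
I(V;X)\le\Ecal+16J/n.
\end{equation}

\emph{Step 2: the total information in the model.}
Apply Lemma~\ref{lem:fresh} with $t=2n$, conditionally on $U$. This gives
\[
I(V;\theta)=J+I(U;\theta\mid Y_{2n})+I(W;\theta\mid U,Y_{2n})\le J+R+M.
\]
Hence $I(V;\theta,S)\le J+R+2M$.

\emph{Step 3: the sample moves the posterior mean little in each direction.}
Fix $s\le2n$. For this step only, realize the training data as $\bar S=(Y_{s+n}-Y_s)/n$. This preserves the joint law of $(\theta,V,Y_{\le s})$, and so it preserves $\delta(s)$. Write
\[
\Delta_s^V=\E[\theta-\mu_{s+n}\mid V,Y_{\le s}]+\E[\mu_{s+n}-\mu_s\mid V,Y_{\le s}].
\]
Given $(U,Y_{\le s+n})$, the model is independent of $\theta$. The first term therefore has norm at most $\delta_U(s+n)$.

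For the second term, let $Z=\int_s^{s+n}\Gamma'_u\,d\widetilde B_u$. The quadratic variation of $\inner{x,Z}$ is at most $na^2|x|^2$ for each fixed $x$. So, given $Y_{\le s}$, Fact~\ref{fact:shift} applies to $Z$ with $b=na^2$. Also $I(V;Z\mid Y_{\le s})\le I(V;\theta,Y)=I(V;\theta,S)$. Using \eqref{eq:split} and Step~2,
\[
\delta(s)^2\le3\Big(\delta_U(s+n)^2+\Ecal+2na^2(J+R+2M)\Big).
\]
We have $\frac12\int_n^{3n}\delta_U^2=I(U;Y_{3n})-I(U;Y_n)\le R$. Integrating over $s\in[0,2n]$ thus gives
\[
J\le3R+3n\Ecal+6n^2a^2(J+R+2M).
\]
Since $6n^2a^2\le3/8$, it follows that $J\le C(R+n\Ecal+n^2a^2M)$. Substituting in \eqref{eq:step1} proves the first claim. The second follows from \eqref{eq:pinsker}, with $U$ constant.
\end{proof}

\section{Applications}

\subsection{Log-Concave Priors}

Log-concave priors include Gaussians, products of Laplace distributions, and the uniform distribution on any convex body. Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the eigenvalues of $\Sigma$, and let $L=\log^2(ed)$. Define
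\[
g_i=\min\{n\sigma_i^2,\sigma_i\},\qquad
k_n(u)=\min\Big\{k:\sum_{i\le k}g_i\ge u\Big\},\qquad
d_n(u)=\sum_{i\le k_n(u)}\min\Big\{1,\frac1{n\sigma_i}\Big\}.
\]
Up to a factor of two, $g_i$ is the variance of the $i$th principal component that a linear estimator explains from $n$ examples. When $n\sigma_1\le1$, we have $d_n(u)=k_n(u)$.

\begin{theorem}\label{thm:logconcave}
For each $\alpha\in(0,1/2)$ there are $c,C>0$, depending only on $\alpha$, such that the following hold for every log-concave $\Psi$ and every $n$ with $\sigma_1\le c/L$ and $\sum_ig_i\ge C$.
\begin{itemize}
\item A linear classifier achieves $\mem_n(\Psi,\alpha)\le d_n(C)$.
\item If $n\sigma_1\le c/L$, then $\mem_n(\Psi,\alpha)\ge d_n(c)$.
\item In all cases, $\mem_n(\Psi,\alpha)\ge d_n(c/L)/L$.
\end{itemize}
\end{theorem}

The condition on $\sigma_1$ says that no single direction separates the clusters. The condition on $\sum_ig_i$ makes the problem learnable from $n$ examples. Evaluating $d_n$ gives the following.

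\begin{corollary}
Let $\Psi$ be log-concave and let $d$ be large.
\begin{enumerate}
\item Suppose $\Sigma=C_1d^{-1/2}I$ for a sufficiently large constant $C_1$. Then $\mem_n(\Psi)=\Theta(d/n)$ for $n\le c\sqrt d/\log^2d$, where $c$ may depend on $C_1$. For every $n$, it is $O(d/n)$ and $\Omega(d/(n\log^4d))$.
\item Suppose $\sigma_i=\sigma_1i^{-\beta}$ with $0\le\beta<1/2$, and that $n\sigma_1\le c/L$ and $\sum_ig_i\ge C$. Then $\mem_n(\Psi)=\Theta_\beta\big((n\sigma_1^2)^{-1/(1-2\beta)}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{thm:logconcave}]
The learner releases the top $k_n(C)$ principal components of the sample mean with added noise. For the lower bound, estimates from convex geometry show that $\Gamma_s\preceq6\Sigma$ with high probability while $s\sigma_1\le c/L$. With $a=6\sigma_k$, the excess is then $O(n\sum_{i\le k}\sigma_i^2)$, which is small for $k=k_n(c)$. Theorem~\ref{thm:cov} gives memorization of order at least $1/(n\sigma_k^2)\gtrsim k$. For larger $n$ the covariance estimate fails in the leading directions. We handle them as advice and apply Theorem~\ref{thm:cov} to the remaining coordinates. The full proof is in Appendix~\ref{app:logconcave}.
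\end{proof}

\subsection{A Finite Catalog of Clusters}

Without log-concavity, the covariance of the prior does not determine the trade-off. Let $\lambda^2=C_1/\sqrt d$ for a sufficiently large constant $C_1$. Draw $K$ centers independently and uniformly from $\{\pm\lambda\}^d$, and let $\Psi$ be uniform on this catalog, which the learner knows. Put $n_*=\log K/(\lambda^2d)$.

\begin{theorem}\label{thm:catalog}
Suppose $60\lambda^2d\le\log K\le d/20$. With probability $1-o(1)$ over the catalog, as $d\to\infty$:
\begin{itemize}
\item for all $1\le n\le n_*/60$, we have $\mem_n(\Psi)=\Theta(d/n)$;
\item for all $n\ge16n_*$, we have $\mem_n(\Psi)=O((\log K)/K)$.
\end{itemize}
\end{theorem}

So knowing the catalog saves at most a constant factor until the center is nearly decodable, and Theorem~\ref{thm:cov} locates the drop to within a constant factor in $n$. The proof, in Appendix~\ref{app:catalog}, shows that before the drop the posterior covariance is typically close to that of the full cube.

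\section{Other Cluster Shapes and Mixtures of Clusters}\label{sec:mixtures}

\paragraph{Other shapes.}
Suppose each example is $\Phi(\theta+Z)$, where $Z\sim\Ncal(0,I)$ and $\Phi$ is any randomized map. A learner for this problem can be run on Gaussian examples by first applying $\Phi$. By data processing, this does not increase its memorization, and \eqref{eq:pinsker} still holds for the Gaussian test point. All our lower bounds therefore apply.

Taking $\Phi$ to be the coordinatewise sign covers Boolean product clusters with any prior on their biases whose Gaussian quantiles have finite variance. For the Boolean problem of \citet{FKL}, $\theta$ is uniform on $\{\pm\lambda\}^d$ with $\lambda^2\asymp d^{-1/2}$, so $\Gamma_s\preceq\lambda^2I$ always. Theorem~\ref{thm:cov} gives $\Omega(d/n)$ for $n\le c\sqrt d$, with no logarithmic loss and no restriction on the size of the model.

Taking $\Phi(x)=x+\xi$ covers any cluster shape with a Gaussian component. The upper bound of Theorem~\ref{thm:logconcave} is proved for any independent centered $\xi$ with covariance at most $I$. That theorem therefore holds in full for all these shapes.

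\paragraph{Mixtures.}
Let the centers $\theta_1,\dots,\theta_m$ have any joint law with finite variance. The learner receives a sample $S_j$ of $n_j\ge1$ examples from each cluster $j$. Let $X_j$ be a fresh example from that cluster. Let $\Ecal^j$ be the excess of the conditional law of $\theta_j$ given the other centers $\theta_{-j}$, averaged over $\theta_{-j}$.

\begin{corollary}
For any levels $0<a_j\le1/(4n_j)$, every learner satisfies
\[
I(W;S_{1:m}\mid\theta_{1:m})\ge\sum_{j=1}^m\frac{\big(c\,I(W;X_j\mid\theta_{-j})-\Ecal^j_{a_j}(3n_j)\big)_+}{n_ja_j^2}.
\]
\end{corollary}

\begin{proof}
The samples are independent given the centers, so the left side is at least $\sum_jI(W;S_j\mid\theta_{1:m})$. Given $\theta_{-j}$, the other samples act as internal randomness of a learner for cluster $j$. Apply Theorem~\ref{thm:cov} and average over $\theta_{-j}$.
\end{proof}

Thus each cluster is charged for the part of the prediction that the other centers do not supply. For independent centers, $I(W;X_j\mid\theta_{-j})\ge I(W;X_j)$, and \eqref{eq:pinsker} applies to every cluster on which the model is accurate.

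\section{Discussion}

The $d/n$ law does not depend on independence or on Gaussian centers. It appears when prediction must pool many weak correlations, none of which can yet be estimated. \citet{FKL} suggest that additional data helps by letting a learner keep fewer and stronger features. Theorem~\ref{thm:logconcave} shows that this is essentially the only way it helps for log-concave priors. The catalog shows a second way that more structured priors allow.

Our general bounds are not a characterization for every prior, and some questions remain. We do not know whether opacity at level $0$ suffices in Theorem~\ref{thm:opaque} without a bound on $\tr\Sigma$. The correct logarithmic factors in Theorem~\ref{thm:logconcave} for large $n$ are open. Finally, our method needs the examples to be generated from a Gaussian perturbation of the center. An analogue of Lemma~\ref{lem:fresh} for other families would be the first step toward removing this requirement.

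\appendix

\section{Proof of Lemma~\ref{lem:bridge}}\label{app:bridge}

Let $M=I(W;S\mid\theta)$, which we may assume finite, and let $r=nv\le1/4$.

\paragraph{Reduction to level sets.}
This step plays the role of a functional representation \citep{LE}. Choose a center $\theta_*$ at which the memorization is finite, and let $\pi=Q^{1/n}_{\theta_*}$. Then $Q_x\ll\pi$ for Lebesgue-almost every $x$. After changing the learner on a null set, $Q_x$ has a jointly measurable density $q(w\mid x)$ with respect to $\pi$. Let $\bar q(w\mid\theta)$ be its average over $x\sim\Ncal(\theta,I/n)$.

Let the learner also output $\Lambda$, drawn uniformly from $[0,q(W\mid\bar S)]$, and put $V=(W,\Lambda)$. For $\omega=(w,\ell)$ let $\Omega_\omega=\{x:q(w\mid x)\ge\ell\}$. With respect to $\pi\otimes\mathrm{Leb}$, the density of $V$ given $\bar S=x$ is $\mathbf 1\{x\in\Omega_\omega\}$. Its density given $\theta$ is
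\[
p(\omega\mid\theta)=\Ncal(\theta,I/n)(\Omega_\omega).
\]
The memorization of $V$ is therefore $H=\E\log(1/p(V\mid\theta))$.

Let $\iota=\log(q(W\mid\bar S)/\bar q(W\mid\theta))$. Then $\E\iota=M$ and $\E e^{-\iota}\le1$, so $\E\iota_+\le M+1$. If $\iota\le u$, then $V$ lies in the set $\{(w,\ell):\ell\le e^u\bar q(w\mid\theta)\}$, which has measure $e^u$. Hence
\[
\Pr\big[p(V\mid\theta)\le e^{-2u}\big]\le\Pr[\iota>u]+e^{-u}.
\]
Integrating over $u\ge0$ gives $H\le2M+4$.

\paragraph{Moving the model to the other center.}
Define
\[
D=\E\log\frac{p(V\mid\theta)}{p(V\mid\theta')}.
\]
This is finite, because Cauchy--Schwarz gives $p(\omega\mid\theta)^2\le p(\omega\mid\theta')\,e^{n|\theta-\theta'|^2}$. It is the divergence of the true law of $(\theta,F,\theta',F',V)$ from the law in which $V$ is drawn from $p(\cdot\mid\theta')$ instead. Under the second law, $F'$ is $\Ncal(0,vI)$ and independent of $(V,\theta')$. Data processing and the chain rule therefore give
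\begin{equation}\label{eq:ID}
I(F';V,\theta')\le D.
\end{equation}

Let $\tilde p(\omega\mid y)=\Ncal(y,(1/n-v)I)(\Omega_\omega)$. Since $\theta+F=\theta'+F'$,
\[
D=\E\log\frac{p(V\mid\theta)}{\tilde p(V\mid\theta+F)}+\E\log\frac{\tilde p(V\mid\theta'+F')}{p(V\mid\theta')}=:D_1+D_2.
\]
Lemma~\ref{lem:fresh}, applied to the learner $V$ with $t=1/v$, gives $0\le D_1\le\frac r{1-r}H\le\frac43rH$.

To bound $D_2$, fix $\omega$ and $\theta'$, and let $G\sim\Ncal(0,vI)$. Then $\E_G\,\tilde p(\omega\mid\theta'+G)^2$ is the probability that two $r$-correlated copies of $\Ncal(\theta',I/n)$ both lie in $\Omega_\omega$. By Gaussian hypercontractivity \citep{Nelson}, it is at most $p(\omega\mid\theta')^{2/(1+r)}\le p(\omega\mid\theta')^{2-2r}$. Apply the Donsker--Varadhan inequality to the law of $F'$ given $(V,\theta')$, and then use \eqref{eq:ID}:
\[
2D_2\le I(F';V,\theta')+\E\log\frac{\E_G\,\tilde p(V\mid\theta'+G)^2}{p(V\mid\theta')^2}
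\le D+2r\,\E\log\frac1{p(V\mid\theta')}=D+2r(H+D).
\]
Thus $D\le\frac73rH+(\frac12+r)D$. As $r\le1/4$, we obtain $D\le10rH\le20r(M+2)$. The lemma follows from \eqref{eq:ID}, since $W$ is a function of $V$. \qed

\section{Proof of the Log-Concave Application}\label{app:logconcave}

Translate and rotate so that $\E\theta=0$ and $\Sigma$ is diagonal. Write $G_k=\sum_{i\le k}g_i$. We use the following known results.

\begin{fact}\label{fact:lc}
Let $\theta$ be log-concave in dimension at most $d$, with covariance $\Sigma$.
\begin{enumerate}
\item \citep{Klartag} Smooth functions $f$ satisfy $\Var f(\theta)\le C\log(ed)\,\|\Sigma\|\,\E|\nabla f(\theta)|^2$.
\item (\citealp[Lemma 5.2]{KL}, combined with item 1.) If $\Sigma=I$ and $t\le1/(CL)$, then $\Pr[\|\Gamma_t\|>2]\le e^{-1/(Ct)}$.
\item \citep{BGL} The posterior given $Y_t$ is $t$-strongly log-concave. Hence $\Gamma_t\preceq I/t$, and the posterior satisfies $\operatorname{Ent}(f)\le\frac1{2t}\E[|\nabla f|^2/f]$ for smooth $f>0$.
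\item \citep{CW} Every nonzero quadratic polynomial $P$ and every $\epsilon>0$ satisfy $\Pr[|P(\theta)|\le\epsilon\,\E|P(\theta)|]\le C\sqrt\epsilon$.
\end{enumerate}
\end{fact}

\subsection{The excess of a log-concave prior}

\begin{lemma}\label{lem:lcexcess}
There is $c_0\in(0,1]$ such that the following holds with $t_0=c_0/L$. If $\theta$ is log-concave in dimension at most $d$ and $t\sigma_1\le t_0$, then for every $k$,
\[
\Ecal_{6\sigma_k}(t)\le C\,t\sum_{i\le k}\sigma_i^2.
\]
\end{lemma}

\begin{proof}
Fix $s\le t$ and let $\zeta=\Sigma^{-1/2}\theta$, which is isotropic. Observing $Y_s$ is equivalent to observing $Y'\sim\Ncal(P\zeta,P)$, where $P=s\Sigma\preceq t_0I$. Let $\kappa=\|\Cov(\zeta\mid Y')\|$, so that $\Gamma_s\preceq\kappa\Sigma$.

We complete $Y'$ to an isotropic observation. Let $P'=t_0I-P$, and draw $Y''\sim\Ncal(P'\zeta,P')$ independently given $\zeta$. Then $Y^\circ=Y'+Y''\sim\Ncal(t_0\zeta,t_0I)$ is sufficient for $(Y',Y'')$. Let $\mu^\circ$ and $\Gamma^\circ$ be the posterior mean and covariance of $\zeta$ given $Y^\circ$. As a function of $Y^\circ$, the mean $\mu^\circ$ has Jacobian $\Gamma^\circ$.

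Put $b=\E[\|\Gamma^\circ\|^2\mid Y']$. By item 3 of Fact~\ref{fact:lc}, $b\le4+t_0^{-2}\Pr[\|\Gamma^\circ\|>2\mid Y']$. By item 2 and Markov's inequality,
\[
\Pr[b>5]\le t_0^{-2}e^{-1/(Ct_0)}\le d^{-10}
\]
when $c_0$ is small.

Given $Y'$, the vector $\zeta$ is log-concave, so its Poincar\'e constant is at most $C\sqrt L\,\kappa$ by item 1. The conditional law of $Y''$ therefore has Poincar\'e constant at most $Ct_0^2\sqrt L\,\kappa+t_0$. For a unit vector $x$, the law of total variance gives
\[
\Var(\inner{x,\zeta}\mid Y')=\E[\inner{x,\Gamma^\circ x}\mid Y']+\Var(\inner{x,\mu^\circ}\mid Y')\le\sqrt b+\big(Ct_0^2\sqrt L\,\kappa+t_0\big)b.
\]
If $b\le5$ and $c_0$ is small, this implies $\kappa\le\sqrt5+\kappa/2+1/2$, and so $\kappa\le6$.

When $\kappa\le6$, the $i$th eigenvalue of $\Gamma_s$ is at most $6\sigma_i$. Then $\tr(\Gamma_s-6\sigma_kI)_+^2\le36\sum_{i\le k}\sigma_i^2$. Otherwise this trace is at most $\kappa^2d\sigma_1^2$. Equivalence of moments for log-concave vectors gives $\E\kappa^4\le\E|\zeta|^8\le Cd^4$. By Cauchy--Schwarz, the event $\kappa>6$ contributes at most $Cd^2\cdot d^{-5}\cdot d\sigma_1^2\le C\sigma_1^2$ in expectation. Integrate over $s\le t$.
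\end{proof}

\subsection{Log-concave memorization lower bound}\label{app:lclower}

Let $\tau=t_0/24$, and take $c\le c_0/24$, so that $\sigma_1\le\tau$. Consider a learner with finite memorization $M$. Let $L'=1$ if $n\sigma_1\le\tau$, and $L'=L$ otherwise. We claim that for every $k$,
\begin{equation}\label{eq:lcmain}
I(W;X)\le C_0\big(L'G_k+L'^2\,n\sigma_k^2\,M\big),
\end{equation}
where $C_0$ is absolute.

We will split the coordinates into a top block $\{1,\dots,j\}$, with $j<k$, and the remaining bottom block. The marginal $\theta^\lo$ is log-concave. Put $\Sigma_j=\sum_{i\le j}\sigma_i$. By the chain rule and Fact~\ref{fact:filter},
\begin{equation}\label{eq:topbot}
I(W;X)\le I(\theta;X^\hi)+I(W,X^\hi;X^\lo)\le\tfrac12\Sigma_j+I(W,X^\hi;X^\lo).
\end{equation}

\paragraph{Case 1: $n\sigma_k\le\tau$.}
Let $j$ be the number of indices with $n\sigma_i>\tau$. These satisfy $\sigma_i\le g_i/\tau$, and there are none if $n\sigma_1\le\tau$. Hence $\Sigma_j\le CL'G_k$.

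Apply Theorem~\ref{thm:cov} to the prior of $\theta^\lo$, with sample $S^\lo$, advice $U=(S^\hi,X^\hi)$ and $a=6\sigma_k\le1/(4n)$. We bound its three terms.
\begin{itemize}
\item Given $(\theta^\lo,U)$, the sample $S^\lo$ is independent of $\theta^\hi$. Hence
\[
I(W;S^\lo\mid\theta^\lo,U)\le I(W;S^\lo\mid\theta,U)=I(W;S^\lo\mid\theta,S^\hi)\le M.
\]
\item By Lemma~\ref{lem:lcexcess}, the excess up to time $3n$ is at most $Cn\sum_{j<i\le k}\sigma_i^2\le CG_k$.
\item The advice satisfies $I(U;\theta^\lo\mid Y_n^\lo)\le I(U;\theta)\le\frac{n+1}2\Sigma_j\le n\Sigma_j$.
\end{itemize}
With \eqref{eq:topbot}, this proves \eqref{eq:lcmain}.

\paragraph{Case 2: $n\sigma_k>\tau$.}
Here $L'=L$ and $\Sigma_k\le G_k/\tau$. Let $j=k-1$ and $h=\tau/\sigma_k\ge1$.

Use the densities $\bar q(w\mid\theta)$ of Appendix~\ref{app:bridge}, and write $\bar S=\theta+Z/\sqrt n$. Differentiating the Gaussian density gives $\nabla_\theta\log\bar q(W\mid\theta)=\sqrt n\,\E[Z\mid W,\theta]$. Apply item 3 of Fact~\ref{fact:lc} to each function $\bar q(w\mid\cdot)$, integrate over $w$, and use Fact~\ref{fact:shift}:
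\[
I(W;\theta\mid Y_h)\le\frac1{2h}\,\E|\nabla_\theta\log\bar q(W\mid\theta)|^2\le\frac{nM}h.
\]

Now apply Theorem~\ref{thm:cov} to the prior of $\theta^\lo$, with sample size $h$, a learner whose output is constant, advice $U=(W,X^\hi)$, and $a=6\sigma_k\le1/(4h)$. The memorization term is zero. By Lemma~\ref{lem:lcexcess}, the excess up to time $3h$ is at most $Ch\sigma_k^2\le C\sigma_k$. The variables $Y_h^\lo,Y_h^\hi,W,X^\hi$ are independent given $\theta$, so
\[
I(U;\theta^\lo\mid Y_h^\lo)\le I(Y_h^\hi;\theta)+I(W;\theta\mid Y_h)+I(X^\hi;\theta)\le h\Sigma_j+\frac{nM}h.
\]
With \eqref{eq:topbot}, we obtain $I(W;X)\le C(\Sigma_k+nM/h^2)$. This implies \eqref{eq:lcmain}.

\paragraph{Conclusion.}
Inequality \eqref{eq:lcmain} always holds with $L'=L$, and it holds with $L'=1$ when $n\sigma_1\le c/L$. For either choice, take $c\le\gamma^2/(2C_0)$ and $k=k_n(c/L')$. Since $g_k\le\sigma_1\le c/L'$, we have $G_k\le2c/L'$. For a learner with error at most $\alpha$, \eqref{eq:pinsker} and \eqref{eq:lcmain} give
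\[
M\ge\frac{\gamma^2}{C_0L'^2n\sigma_k^2}\ge\frac{G_k}{L'n\sigma_k^2}\ge\frac1{L'}\sum_{i\le k}\frac{g_i}{n\sigma_i^2}=\frac{d_n(c/L')}{L'}.
\]
This proves the second and third items of Theorem~\ref{thm:logconcave}.

\subsection{Log-concave memorization upper bound}

We assume only that an example is $\theta$ plus independent centered noise with covariance at most $2I$. Let $k=k_n(C)$, $G=G_k\ge C$ and $v_i=\max\{1/n,\sigma_i\}$, and keep only the first $k$ coordinates. The learner computes $\widehat\theta_i=\bar S_i+\Ncal(0,v_i)$ with independent noise.

Given $\theta$, compare the law of $\widehat\theta$ given $S$ with $\Ncal(\theta,\operatorname{diag}(v_i))$. This bounds the memorization by
\[
\sum_{i\le k}\frac{\E(\bar S_i-\theta_i)^2}{2v_i}\le\sum_{i\le k}\frac1{nv_i}=d_n(C).
\]

Let $D=\operatorname{diag}(\sigma_i/v_i)$. The classifier accepts $x$ if $\inner{D\widehat\theta,x}\ge\epsilon G/2$. Since $\sigma_i^2/v_i=g_i$, we have
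\[
\E\inner{D\theta,\theta}=G,\qquad\E|D\widehat\theta|^2\le4G,\qquad\E|D(\widehat\theta-\theta)|^2\le3G.
\]
A negative example is centered, is independent of $\widehat\theta$, and has covariance at most $3I$. Its score therefore has second moment at most $12G$. For a positive example,
\[
\inner{D\widehat\theta,X}-\inner{D\theta,\theta}=\inner{D(\widehat\theta-\theta),\theta}+\inner{D\widehat\theta,X-\theta}.
\]
The two terms on the right are uncorrelated, with second moments at most $3G$ and $8G$. By item 4 of Fact~\ref{fact:lc}, $\inner{D\theta,\theta}\ge\epsilon G$ except with probability $O(\sqrt\epsilon)$. By Chebyshev's inequality, the error is $O(\sqrt\epsilon+1/(\epsilon^2G))$. Choosing $\epsilon$ small and then $C$ large makes it at most $\alpha$. \qed

\section{Proof of the Catalog Application}\label{app:catalog}

\subsection{Catalog memorization lower bound}

Let $t=n_*/20$. Then $t\ge3$, $t\lambda^2\le1/400$ and $10t\lambda^2d=\frac12\log K$. We bound the expectation of $\Ecal_{2\lambda^2}(t)$ over the catalog $\theta_1,\dots,\theta_K$. By symmetry, assume that the true center is $\theta_1$.

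Fix $s\le t$ and let $y=s\theta_1+B_s$. The posterior weight of $\theta_j$ is proportional to
\[
\ell(\theta_j)=e^{\inner{y,\theta_j}}\Big/\prod_i\cosh(\lambda y_i).
\]
For $\vartheta$ uniform on the cube, $\E_\vartheta\ell(\vartheta)=1$ and $\E_\vartheta\ell(\vartheta)^2=\prod_i(1+\tanh^2(\lambda y_i))\le e^{\lambda^2|y|^2}$.

Except with probability $e^{-\Omega(\sqrt d)}$, we have $|B_s|^2\le4td$ and $\inner{B_s,\theta_1}\le t\lambda^2d$. On this event $|y|^2\le10td$, so both $\E_\vartheta\ell(\vartheta)^2$ and $\ell(\theta_1)$ are at most $\sqrt K$.

Given $(y,\theta_1)$, the other centers are independent and uniform. Let $f$ be a monomial of degree at most two in $\vartheta/\lambda$. By Chebyshev's inequality, with probability at least $1-K^{-1/4}$,
\[
\frac1K\sum_{j=1}^K\ell(\theta_j)f(\theta_j)=\E_\vartheta[\ell(\vartheta)f(\vartheta)]+O(K^{-1/8}).
\]
Take a union bound over the $O(d^2)$ monomials. Each entry of $\Gamma_s$ is then within $O(\lambda^2K^{-1/8})$ of the corresponding entry for the posterior under the full cube prior. That posterior is a product measure with covariance at most $\lambda^2I$. Since $\log K\ge\sqrt d$, we conclude that $\Gamma_s\preceq2\lambda^2I$ except with probability $e^{-\Omega(\sqrt d)}$.

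We always have $\tr\Gamma_s^2\le(\lambda^2d)^2$, so the expectation of $\Ecal_{2\lambda^2}(t)$ is $e^{-\Omega(\sqrt d)}$. By Markov's inequality, this excess is $o(1)$ with probability $1-o(1)$. For every $n\le t/3=n_*/60$, Theorem~\ref{thm:cov} with $a=2\lambda^2$ now gives $\mem_n(\Psi)\ge c/(n\lambda^4)=\Omega(d/n)$.

\subsection{Catalog memorization upper bounds}

By Hoeffding's inequality, with probability $1-o(1)$ the catalog satisfies
\[
\frac1K\sum_j\theta_j\theta_j^\top\preceq I,\qquad\inner{\theta_i,\theta_j}\le\lambda^2d/2\quad\text{for all }i\ne j.
\]

For any $n$, let $\widehat\theta=\bar S+\Ncal(0,I)$, which has memorization at most $d/(2n)$. Accept $x$ if $\inner{\widehat\theta,x}\ge\lambda^2d/2$. The score of a negative example has second moment at most $6d$. The score of a positive example has mean $\lambda^2d=C_1\sqrt d$ and variance at most $5d$. The error is therefore $O(C_1^{-2})$, which is below $1/3$.

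For $n\ge16n_*$, let $\widehat\theta$ be the catalog entry closest to $\bar S$. Distinct entries are at squared distance at least $\lambda^2d$, so
\[
\Pr[\widehat\theta\ne\theta]\le Ke^{-n\lambda^2d/8}\le1/K.
\]
By Fano's inequality, the memorization is at most $H(\widehat\theta\mid\theta)=O((\log K)/K)$. The classifier that accepts $x$ when $\inner{\widehat\theta,x}\ge\frac34\lambda^2d$ has error $o(1)$. \qed

\end{document}
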